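# Refuting Every False Probabilistic Theory of Stationary Data

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A probabilistic theory is optimal in Pednault's sense if no rival betting on the same observations wins more by an unbounded factor. Such a theory might describe real randomness, or it might only reflect the limits of its rivals. This paper settles the matter for stationary sources. A single polynomial-time procedure turns any theory into a challenger. Almost surely, either the challenger wins unboundedly more, or the theory does as well as the true conditional probabilities to within a constant factor. The source need not be computable, ergodic or mixing. For its *n*th bet the challenger uses εn observations made before the game began, and no amount o(n) suffices, even with unlimited computation. Two consequences follow for classes of theories closed under polynomial-time reductions. The minimum description length rule converges whenever an optimal theory exists. For an ergodic source, either the class contains a true theory or every member is beaten by a nearly exponential factor.

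## 1. INTRODUCTION

Most convergence theorems for inferring probabilistic theories assume that one of the candidates is correct [e.g., Barron and Cover 1991; Poland and Hutter 2005; Hutter 2009]. Pednault [1988] proposed a standard that avoids this assumption. Each theory is used to bet on the observations, and a theory is *optimal* if its winnings keep pace with those of every rival to within a constant factor. He closed by asking what such a theory tells us. Does the randomness it reports belong to the thing observed, or to the limitations of the observer?

On an arbitrary stream, optimality says little. A fair coin can be the optimal polynomial-time theory of a computable sequence [cf. Schnorr 1971]. Models that are wrong but satisfy all bounded critics are also familiar in complexity theory [e.g., Kosoy and Appel 2016; Dwork and Tankala 2025].

This paper shows that the situation changes when the laws governing the data do not vary with time. Call a theory *true* if it keeps pace with a gambler who knows the source, sees the whole past, and has unlimited computing power. The main result, Theorem 1, is that on a stationary source every theory that is not true is beaten by an explicit challenger. The challenger knows nothing about the source. It needs only polynomial time, the theory as a subroutine, and an arbitrarily small extra fraction of earlier data. Theorem 2 shows that a positive fraction is necessary.

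Three further results follow. Pednault proved convergence only for a modified description-length rule, under a hypothesis stronger than optimality. For stationary sources and classes closed under polynomial-time reductions, Theorem 3 removes both restrictions. Theorem 4 shows that a very weak approximation to optimality already yields a true theory. Theorem 5 dispenses with the extra data for theories of moderately short memory.

Earlier general results on stationary sources concern losses that grow linearly. A universal predictor [Ryabko 1988; Algoet 1992] beats any theory that loses a fixed amount per observation. The tests of Ryabko and Astola [2006] rest on this fact, and recent effective versions also concern averages per symbol [Dębowski and Steifer 2022; Leshem 2026]. No fixed code can stand in for the truth at a smaller scale, because there is no universal redundancy rate [Shields 1993]. Theorem 1 detects every unbounded loss, however slowly it grows. No fixed gambler can detect more.

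In the literature on testing experts, some tests reject a forecaster on all but a topologically small set of sources [Dekel and Feinberg 2006]. Tests that resist manipulation must consult predictions other than those actually issued [Olszewski and Sandroni 2008]. Our challenger consults such predictions, and its verdict is exact on every stationary source.

The proof starts a copy of the theory at every moment and lets copies of similar age bet against one another. When two forecasters disagree, money can be made from the pair. This idea is due to Vovk [1987; see also Dawid 1985]. A tournament in which winners retire turns it into a bound on the total disagreement among unbeaten copies. A chain of ever older copies then leads from agreement to truth. The closest precedent for this last step is Dębowski's [2011] comparison of a sublinear function $G(n)$ with $2G(n)-G(2n)$, applied to expected code lengths. The difficulty here is that optimality supplies no expectations. Its constant may depend arbitrarily on the stream, and it may hold only on an event of small probability.

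## 2. DISTINGUISHING OPTIMAL THEORIES FROM TRUE ONES

The observations form a binary stream $x=(x_t)_{t\in\mathbb Z}$. Betting begins at time 1, and the earlier bits are called the *archive*. The past at time $t$ is $x_{<t}=(\ldots,x_{t-2},x_{t-1})$. The shift is given by $(Tx)_t=x_{t+1}$, and a *stationary source* is a $T$-invariant probability measure $\mu$.

**Definition 1.** A *theory* $p$ is a sequence of Borel functions $p_1,p_2,\ldots$, each assigning to a past $z$ a distribution $p_n(\cdot\mid z)$ on $\{0,1\}$. We write

$$p(x_1^n)=\prod_{t=1}^n p_t(x_t\mid x_{<t}).$$

The theory has *memory* $w(n)$ if $p_n$ depends only on the last $w(n)$ bits of $z$. It is *one-sided* if it has memory $n-1$.

One-sided theories are Pednault's gambling functions. Others may also consult the archive. At even odds, the capital after $n$ bets is $2^np(x_1^n)$.

Let $\pi(\cdot\mid z)$ be the conditional distribution of the next bit given the past under $\mu$. We regard it as a theory with $\pi_n=\pi$.

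**Definition 2.** A theory $p$ is *optimal* in a class $\mathcal C$ on the stream $x$ if

$$\forall q\in\mathcal C\quad\exists c>0\quad\forall n\qquad p(x_1^n)\ge c\,q(x_1^n).\tag{1}$$

It is *true* on $x$ if $\inf_n p(x_1^n)/\pi(x_1^n)>0$, and *false* otherwise.

Truth can also be expressed through the individual predictions. Let $h$ be the Hellinger metric, $h^2(u,v)=\sum_a(\sqrt{u(a)}-\sqrt{v(a)})^2$, and put

$$h_n=h\big(p_n(\cdot\mid x_{<n}),\ \pi(\cdot\mid x_{<n})\big).$$

The next lemma is classical [Ville 1939; Kabanov, Liptser and Shiryaev 1977].

**Lemma 1.** For every theory $p$:

(1) The ratio $p(x_1^n)/\pi(x_1^n)$ almost surely has a finite limit. Its supremum exceeds $\lambda$ with probability at most $1/\lambda$.

(2) Almost surely, $p$ is true if and only if $p(x_1^n)>0$ for all $n$ and $\sum_n h_n^2<\infty$.

*Proof.* The ratio is a nonnegative supermartingale, which gives the first part. Its square root is $\prod_{t\le n}(1+\xi_t)$, where

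$$\xi_t=\sqrt{p_t(x_t\mid x_{<t})/\pi(x_t\mid x_{<t})}-1.$$

Given the past, $\xi_t$ has mean $-h_t^2/2$ and second moment at most $h_t^2$. Where $\sum h_t^2<\infty$, both $\sum\xi_t$ and $\sum\xi_t^2$ therefore converge almost surely. The product then has a positive limit unless a factor vanishes. Conversely, $\prod_{t\le n}(1+\xi_t)e^{h_t^2/2}$ is a nonnegative supermartingale, and so is almost surely bounded. ∎

The same proof works for any increasing sequence of σ-fields whose $n$th member determines $x_1,\ldots,x_{n-1}$ and the $n$th bet of $p$. One replaces $\pi$ by the corresponding conditional distributions.

For computational purposes, each theory comes with Borel rational approximations of every accuracy $2^{-\alpha}$. These are the outputs of its program if it has one, and truncated binary expansions otherwise. Bounds on memory apply to the approximations too.

**Definition 3.** A theory $q$ is *polynomial-time relative to* $p$ if an algorithm computes $q_n(\cdot\mid z)$ to within $2^{-\alpha}$ in time polynomial in $n$ and $\alpha$. The algorithm may read bits of $z$. It may also request approximations to $p_m(\cdot\mid z')$, where $z'$ is $z$ with some final bits deleted. All indices are written in unary. A countable class of theories is *closed* if it contains every theory that is polynomial-time relative to one of its members.

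The polynomial-time theories form a closed class, as do the computable ones.

**Theorem 1.** For every $\varepsilon>0$ there is an algorithm that turns each theory $p$ into a theory $p^\sharp$, polynomial-time relative to $p$, with the following property. For every stationary source, almost surely exactly one of these statements holds:

(1) $p$ is true.

(2) $p(x_1^n)/p^\sharp(x_1^n)\to0$.

For its $n$th bet, $p^\sharp$ uses only the bits $x_t$ with $-\varepsilon n<t<n$ and the predictions $p_{t-s}(\cdot\mid x_{<t})$ with $|s|\le\varepsilon n$ and $s<t\le n$. In particular, if $p$ is one-sided then $p^\sharp$ has memory at most $n-1+\varepsilon n$.

The proof occupies Sections 3 and 4. Together with Lemma 1, the theorem gives the following.

**Corollary 1.** For every stationary source and closed class, almost surely the optimal members of the class are exactly the true ones.

Stationarity cannot be dropped. Fix the archive, and mix all members of a countable class with positive weights. Let each successive bit be one to which the mixture gives probability at most $1/2$. The fair coin is then optimal on this predetermined stream.

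## 3. TURNING DISAGREEMENT INTO WINNINGS

Fix a theory $p$ and an integer $L\ge\max(2,1/\varepsilon)$, and put

$$\delta=\frac1{8L+8},\qquad r=1+\frac\delta3 .$$

For $s\in\mathbb Z$, *agent* $s$ is a copy of $p$ born at time $s$. At time $t>s$ it has age $t-s$ and predicts $p_{t-s}(\cdot\mid x_{<t})$. Agent 0 is $p$ itself. Agent $s$ does on $x$ what agent 0 does on $T^sx$.

A *side bet* against a prediction $u$ is a positive payoff function $f$, chosen from the past, with $\sum_a u(a)f(a)=1$. The product $Z_n$ of the payoffs of successive side bets against agent 0 is called a *capital*. Then $Z_np(x_1^n)$ has the form $q(x_1^n)$ for a theory $q$. Weighted averages of capitals are again capitals.

The following lemma is a many-player form of Vovk's argument, with bounded payoffs. Fix a past $z$ and write $u_n=p_n(\cdot\mid z)$. For ages $n$ and $m$, define

$$\rho_{nm}=\min(n,m)^{-2},\qquad 
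\phi_{nm}(a)=\frac{u_m(a)-u_n(a)}{2\,(u_n(a)+u_m(a)+\rho_{nm})},$$

$$\Delta_{nm}(z)=\sum_a\frac{(u_m(a)-u_n(a))^2}{u_n(a)+u_m(a)+\rho_{nm}}.$$

For numbers $u,v\ge0$, the quantity $y=(\sqrt u-\sqrt v)^2$ satisfies $y\le u+v$ and $(u-v)^2\ge y(u+v)$. Hence

$$h^2(u_n,u_m)\le\Delta_{nm}(z)+2\rho_{nm}.\tag{2}$$

**Lemma 2.** Let $A$ be a finite set of ages and let $M\ge|A|$. For $n\in A$ put

$$\phi_n=\frac1M\sum_{m\in A}\phi_{nm},\qquad f_n(a)=\frac{e^{\phi_n(a)}}{\sum_b u_n(b)e^{\phi_n(b)}} .$$

Then $f_n$ is a side bet against $u_n$ with $|\ln f_n|\le1$, and for either outcome $a$,

$$\sum_{n\in A}\ln f_n(a)\ \ge\ \frac1{8M}\sum_{n,m\in A}\Delta_{nm}(z).$$

*Proof.* The bound on $\ln f_n$ follows from $|\phi_n|\le1/2$. Since $\phi_{nm}=-\phi_{mn}$, we have $\sum_n\phi_n(a)=0$. The inequalities $\ln y\le y-1$ and $e^y\le1+y+y^2$ (for $|y|\le1$), followed by Cauchy–Schwarz, give

$$\ln\sum_bu_n(b)e^{\phi_n(b)}\le\frac1M\sum_{m\in A}\sum_bu_n(b)\big(\phi_{nm}(b)+\phi_{nm}(b)^2\big).$$

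Sum over $n$ and symmetrize in $n$ and $m$. This yields

$$\sum_{n}\ln f_n(a)\ge\frac1{2M}\sum_{n,m}\sum_b\Big[(u_m(b)-u_n(b))\phi_{nm}(b)-(u_n(b)+u_m(b))\phi_{nm}(b)^2\Big].$$

The inner sum is at least $\Delta_{nm}/2-\Delta_{nm}/4$. ∎

A group that disagrees thus loses money as a whole. The winnings might, however, all come from agents that are already discredited. To prevent this, we stop betting against an agent once enough has been won.

*Retirement at level $K$*, for a positive integer $K$, works as follows. Keep a score by adding rational approximations to the logarithms of the payoffs, with error at most $2^{-n}$ at age $n$. These approximations are produced by a fixed procedure that refers to ages and not to calendar time. Once the score reaches $K$, all later payoffs are 1. If every payoff satisfies $|\ln f|\le1$, then

$$\ln Z\le K+2\ \text{ always},\qquad \ln Z\ge K-1\ \text{ after retirement}.\tag{3}$$

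The groups are formed from a random dyadic grid. Choose residues $\omega_j$ modulo $2^j$, uniformly at random subject to $\omega_{j+1}\equiv\omega_j\pmod{2^j}$, and independently of $x$. The *blocks* of level $j\ge0$ are the intervals of $2^j$ integers whose first element is congruent to $\omega_j$. The law of the grid is invariant under translation.

A block $Q$ is *mature* at time $t$ if $\max Q<t$ and either $|Q|=1$ or $t-\max Q\ge L|Q|$. The maximal mature blocks are called *leagues*. They partition the agents born before $t$. A block stays mature, so leagues change only by merging.

The *tournament of level $K$* keeps one capital for each agent, starting at 1 and subject to retirement at level $K$. At each time, each league $Q$ plays the side bets of Lemma 2, with $M=|Q|$ and with $A$ the set of ages of its unretired members. Let $U_n^{K,\omega}$ be the capital won against agent 0.

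At time $n$ the league of agent 0 has at most $\max(1,n/L)$ members. Every earlier game involving one of them took place inside this league. Thus $U_n^{K,\omega}$ uses only the information allowed in Theorem 1.

To state what the tournament achieves, we look at all agents at time 0. Put $I_j=\{n\in\mathbb Z:r^j\le n<r^{j+1}\}$ for $j\ge0$. Then $|I_j|\le r^j$ and $|I_j|/r^j\to r-1$. Moreover, $0<m-n\le\delta n$ whenever $n\in I_j$ and $m\in I_{j+1}$. Given an event $G$, and writing $u_n=p_n(\cdot\mid x_{<0})$, define

$$G_j=\{n\in I_j:T^{-n}x\in G\},\qquad W_j=r^{-j}\sum_{n\in G_j}\ \sum_{m\in G_{j+1}}h^2(u_n,u_m).\tag{4}$$

So $W_j$ measures the disagreement between two successive generations of agents born in $G$.

**Lemma 3.** Suppose that for every $x\in G$ the probability, over the grid, that agent 0 ever retires from the tournament of level $K$ is at most $1/4$. Then $\sum_jE\,W_j<\infty$.

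*Proof.* If agent $s$ is unretired at time $t$ and has league $Q$, put

$$D_s(t)=\frac1{|Q|}\sum_{s'\in Q\text{ unretired}}\Delta_{t-s,\,t-s'}(x_{<t}).$$

Otherwise put $D_s(t)=0$. Fix $J$. The times at which the league of $s$ has at most $2^J$ members form a finite initial part of its life. Let $D_s^J$ be the sum of $D_s(t)$ over these times.

Each of the games counted lies within one block of level $J$. Add Lemma 2 over all games within such a block. The left sides add up to the sum of the logarithms of $2^J$ capitals. By (3), the sum of $D_s^J$ over the block is at most $8(K+2)2^J$. Hence

$$\sum_{s=1}^ND_s^J\le8(K+2)(N+2^{J+1}).$$

The variables $D_s^J$ all have the same distribution, since both the source and the grid are invariant under translation. Take expectations, divide by $N$, and let first $N$ and then $J$ tend to infinity. This is an instance of mass transport [cf. Benjamini *et al.* 1999], and it gives

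$$E\sum_{n\ge1}D_0(n)\le8(K+2).\tag{5}$$

Now let $1\le k\le\delta n$, and take the largest $j$ with $2^j\le n/(L+1)$. Then $2^j\ge4k$. The block of level $j$ containing 0 is mature at time $n$, and it contains $-k$ with probability at least $3/4$. If $x$ and $T^{-k}x$ both lie in $G$, then agents $0$ and $-k$ are unretired members of one league with probability at least $1/4$. That league has at most $n$ members. By (5),

$$\sum_n\frac1n\sum_{1\le k\le\delta n}E\big[1_G(x)\,1_G(T^{-k}x)\,\Delta_{n,n+k}(x_{<n})\big]\le32(K+2).$$

Replace $x$ by $T^{-n}x$ inside each expectation. The lemma now follows from (2) and the inequality $r^{-j}\le r/n$ for $n\in I_j$. ∎

## 4. PASSING FROM AGREEMENT TO TRUTH

The agents could all agree and all be wrong. Ordinary Markov predictors rule this out, although at no particular rate.

List all functions $\kappa_1,\kappa_2,\ldots$ of finitely many recent bits that take dyadic rational values in $[0,1]$. Arrange the list so that $\kappa_i$ uses at most $i$ bits and is computable in time polynomial in $i$. Write $v_n=p_n(1\mid x_{<n})$. Let $Y^i$ be the capital of the side bets

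$$1+\tfrac12\big(\kappa_i(x_{<n})-v_n\big)(x_n-v_n),\qquad n>i,$$

with payoff 1 for $n\le i$. These payoffs lie in $[1/2,3/2]$.

**Lemma 4.** Almost surely, if $\limsup_N N^{-1}\ln Y_N^i\le0$ for every $i$, then

$$\frac1N\sum_{n\le N}h_n^2\to0.\tag{6}$$

*Proof.* Write $\kappa=\kappa_i(x_{<n})$ and $\theta_n=\pi(1\mid x_{<n})$. Since $\ln(1+y)\ge y-y^2$ for $|y|\le1/2$, four times the logarithm of the payoff is at least

$$2(\kappa-v_n)(x_n-v_n)-(\kappa-v_n)^2=(\theta_n-v_n)^2-(\theta_n-\kappa)^2+2(\kappa-v_n)(x_n-\theta_n).$$

The last term is a bounded martingale difference, so its averages tend to zero. Let $\mathcal I$ be the invariant σ-field. The ergodic theorem gives

$$\limsup_N\frac1N\sum_{n\le N}(\theta_n-v_n)^2\le\inf_iE\big[(\theta_0-\kappa_i(x_{<0}))^2\mid\mathcal I\big].$$

The right side has expectation zero, because the $\kappa_i$ approximate $\theta_0$ in mean square. Finally, $h_n^2\le2|\theta_n-v_n|$. ∎

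Return to the notation of (4). For $\gamma>0$, put

$$V_j=\sum_{n\in G_j}h^2\big(u_n,\pi(\cdot\mid x_{<0})\big),\qquad R_j=\{x:|G_i|\ge\gamma r^i\text{ for all }i\ge j\}.$$

The next inequality, of Hardy's type, bounds the error $V_j$ by the disagreements among older generations.

**Lemma 5.** If (6) holds almost surely on $G$, then

$$\sqrt{E[V_j1_{R_j}]}\le\frac1\gamma\sum_{i\ge j}r^{-(i-j)/2}\sqrt{E\,W_i}.$$

*Proof.* On $R_j$, let $e_i=(V_i/|G_i|)^{1/2}$ for $i\ge j$. Apply the triangle inequality for $h$, and then Minkowski's inequality for the uniform distribution on $G_i\times G_{i+1}$. This gives

$$e_i\le e_{i+1}+\gamma^{-1}\sqrt{r^{-i}W_i}.$$

By stationarity, $E[r^{-i}V_i]=E[1_G\,r^{-i}\sum_{n\in I_i}h_n^2]$. This tends to zero by (6) and bounded convergence. Fatou's lemma shows that $\liminf_i e_i=0$ almost surely on $R_j$. Adding the inequalities for $i\ge j$, we obtain there

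$$\sqrt{V_j}\le r^{j/2}e_j\le\gamma^{-1}\sum_{i\ge j}r^{-(i-j)/2}\sqrt{W_i}.$$

Now take $L^2$ norms. ∎

We need one more consequence of the ergodic theorem. For an event $F$, let $d_F=E[1_F\mid\mathcal I]$. This is almost surely positive on $F$. If $0\le t\le r^{i+1}$, then $t-I_i$ is an interval within $[-r^{i+1},r^{i+1}]$. The ergodic theorem for $T$ and $T^{-1}$ therefore gives, almost surely,

$$\max_{0\le t\le r^{i+1}}\Big|\#\{m\in I_i:T^{t-m}x\in F\}-d_F(x)\,|I_i|\Big|=o(r^i).\tag{7}$$

*Proof of Theorem 1.* Let $Y^{i,K}$ be $Y^i$ with retirement at level $K$. Define

$$Z_n=\frac12\sum_{K\ge1}2^{-K}\Big(\sum_{i\ge1}2^{-i}Y_n^{i,K}+E_\omega U_n^{K,\omega}\Big),\qquad
p^\sharp(x_1^n)=\frac{Z_n\,p(x_1^n)+2^{-n}}2 .$$

At time $n$ these expressions reduce to polynomially many terms. We have $Y_n^{i,K}=1$ for $i\ge n$. All levels $K>2n+2$ give the same capitals, since no relevant score has yet reached them. The average over $\omega$ involves at most $n$ residues.

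The retirements are determined exactly by the rational scores. The payoffs can then be evaluated to any accuracy in polynomial time, because $\rho_{mm'}\ge(2n)^{-2}$ for all ages involved. Finally, $p^\sharp(x_1^n)\ge2^{-n-1}$, so the individual bets of $p^\sharp$ can be obtained by division. This proves the computational claims.

If $p$ is true, then Lemma 1(1), applied to $p^\sharp$, almost surely excludes the second statement of the theorem.

Conversely, let $S$ be the event that the second statement fails. On $S$ we have $p(x_1^n)>0$ for all $n$, and $\liminf Z_n<\infty$. By (3), retirement at level $K$ secures a capital of at least $e^{K-1}$, and $2^{-K}e^{K-1}\to\infty$. Two facts follow for $x\in S$. First, for each $i$ the capital $Y^{i,K}$ never retires when $K$ is large. Thus $Y^i$ is bounded, and (6) holds almost surely on $S$. Second, the probability that agent 0 retires from the tournament of level $K$ tends to zero as $K\to\infty$.

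It therefore suffices to fix $K$ and treat the event $G\subseteq S$ on which this probability is at most $1/4$. Lemma 3, Lemma 5 and Young's inequality for convolutions give $\sum_jE[V_j1_{R_j}]<\infty$ for every $\gamma>0$. Shifting the term of age $n$ by $T^n$ turns this into

$$E\sum_j\sum_{n\in I_j}1_G(x)\,1_{R_j}(T^nx)\,h_n^2<\infty .$$

The double sum is thus almost surely finite for all rational $\gamma>0$ at once. For almost every $x\in G$ we can choose such a $\gamma<(r-1)d_G(x)$. By (7), we then have $T^nx\in R_j$ for all $n\in I_j$ once $j$ is large. Hence $\sum h_n^2<\infty$, and $p$ is true by Lemma 1. ∎

## 5. LIMITING THE CHALLENGER'S DATA

Against a one-sided theory, εn archived bits and polynomial time expose every falsehood that complete knowledge would expose. Nothing of smaller order will do, even for tosses of a biased coin.

**Theorem 2.** Let $g$ be a nondecreasing function with nonnegative integer values and $g(n)=o(n)$. There is a one-sided theory $p$ with the following property. For every countable class $\mathcal C$ of theories with memory $n-1+g(n)$, there is a source of independent, identically distributed bits on which $p$ is almost surely false and yet satisfies Condition 1.

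*Proof.* Put $\eta_n=\sup_{m\ge n}g(m)/m$. Choose $N_1<N_2<\cdots$ with $\eta_{N_j}\le2^{-j}$, and integers $3\le k_1<k_2<\cdots$ with $4^{k_j}\ge6N_j$. Let

$$\theta=\tfrac12+\sum_j\sigma_j2^{-k_j},$$

where the $\sigma_j$ are independent fair bits. Given $\theta$, let the $x_t$ be independent with mean $\theta$. Call the resulting law $\nu$, and let $p_n$ be the $\nu$-conditional distribution of $x_n$ given $x_1^{n-1}$.

The distribution of $\theta$ has no atoms. Hence $p$ gives probability zero to each particular limiting frequency, and is singular to each coin-tossing source. It is therefore almost surely false for every fixed $\theta$.

Let $J_n=I(\theta;x_n\mid x_1^{n-1})$ be the conditional mutual information, in natural units. It equals $H(x_n\mid x_1^{n-1})-H(x_1\mid\theta)$, so it is nonincreasing. The bits $\sigma_1,\ldots,\sigma_j$ determine $\theta$ to within $2^{-k_j}$. The relative entropy of two coins with biases in $[1/2,3/4]$ is at most six times the squared difference of their biases. Thus

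$$\sum_{n\le N_j}J_n=I(\theta;x_1^{N_j})\le j+6N_j4^{-k_j}\le j+1,$$

and consequently $\sum_n\eta_nJ_n<\infty$.

Let $p'_n$ be the $\nu$-conditional distribution of $x_n$ given the last $n-1+g(n)$ bits. Its expected relative entropy from $p_n$ is $J_n-J_{n+g(n)}$. At most $g(k)$ values of $n$ satisfy $n\le k<n+g(n)$, and $g(k)\le\sum_{n\le k}\eta_n$. Therefore

$$\sum_n(J_n-J_{n+g(n)})\le\sum_k(J_k-J_{k+1})\,g(k)\le\sum_n\eta_nJ_n<\infty .$$

Relative entropy dominates $h^2$, so $\sum h^2(p_n,p'_n)<\infty$ almost surely. Apply Lemma 1 with the increasing σ-fields generated by $\{x_t:-g(n)<t<n\}$. It shows that, $\nu$-almost surely, $p/p'$ is bounded away from zero and $q/p'$ is bounded for each $q\in\mathcal C$. By Fubini's theorem, Condition 1 holds almost surely for almost every $\theta$. ∎

The theory $p$ can be taken computable whenever the $N_j$ can.

## 6. CONVERGING TO A TRUE THEORY

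Assign lengths $\ell(q)$ to the members of a class, with $\sum_q2^{-\ell(q)}\le1$. For $\lambda\ge1$, consider the rule that selects at time $n$ a theory minimizing

$$\lambda\,\ell(q)-\log_2q(x_1^n).\tag{8}$$

The case $\lambda=1$ is the minimum description length rule. Pednault's modified rule amounts to $\lambda=2$. His convergence theorem assumes that for some $p$ the quantity

$$\ell(p)-\log_2p(x_1^n)-\min_q\big[\ell(q)-\log_2q(x_1^n)\big]\tag{9}$$

is bounded. This requires the constants in Condition 1 to be controlled uniformly over all rivals. On stationary data the uniformity is automatic.

**Theorem 3.** Let the source be stationary and the class closed. Almost surely, if the class has an optimal member, then:

(1) Expression 9 is bounded for every optimal member $p$.

(2) For each $\lambda\ge1$, Rule 8 selects only finitely many distinct theories, and from some point on selects only true ones.

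*Proof.* By Corollary 1, an optimal member $p$ is true. Put $c=\inf_np(x_1^n)/\pi(x_1^n)>0$. The rest is the usual argument for a correctly specified class [cf. Barron and Cover 1991; Hutter 2009].

Let $S_q=\sup_nq(x_1^n)/\pi(x_1^n)$. By Lemma 1 and the Borel–Cantelli lemma, almost surely every $S_q$ is finite, and for each $\eta>0$ only finitely many $q$ have $2^{-\ell(q)}S_q\ge\eta$. Thus $\sup_q2^{-\ell(q)}S_q<\infty$, which bounds Expression 9.

A theory $q$ that does at least as well as $p$ in Rule 8 at time $n$ satisfies

$$2^{-\ell(q)}q(x_1^n)/\pi(x_1^n)\ge2^{-\lambda\ell(p)}c.$$

Only finitely many theories ever do so. If one of them does so infinitely often, its ratio to $\pi$ has a positive limit, and it is true. ∎

No assumption relating the source to the class has been made. For classes without closure properties, description length can fail to find the best member even with independent observations [Grünwald and Langford 2007].

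## 7. REPAIRING NEARLY OPTIMAL THEORIES

Suppose now that rivals do beat $p$, but not too quickly. We shall see that the median prediction of much older agents is then a true theory.

A simpler challenger suffices here. Fix $n_0\ge1$. For an integer $k\ne0$, let $P^k$ be the capital that at time $n$ uses the side bet $f_n$ of Lemma 2 with $A=\{n,n+k\}$ and $M=2$. It does so when $\min(n,n+k)\ge\max(n_0,|k|/\delta)$, and has payoff 1 otherwise. There is no retirement. Put

$$Z'_n=\frac12\sum_{i\ge1}2^{-i}Y_n^i+\sum_{k\ne0}\frac{P_n^k}{4|k|(|k|+1)},\qquad p^\flat(x_1^n)=\frac{Z'_n\,p(x_1^n)+2^{-n}}2 .$$

Only $O(n)$ of these capitals have moved by time $n$, so $p^\flat$ is polynomial-time relative to $p$.

Next let $B$ be an event depending on finitely many bits, and let $j(n)$ satisfy $r^{j(n)}\ge n$. At time $n$, form the list

$$\big(\,p_m(1\mid x_{<n})\ :\ m\in I_{j(n)},\ T^{n-m}x\in B\,\big).\tag{10}$$

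For large $n$ this list is determined by $x_{<n}$. The *median theory* $p^*$ takes its lower median as the probability of a 1, and mixes in a fair coin with weight $n^{-2}$. It uses a fair coin when the list is empty, and for any finite number of initial times.

**Lemma 6.** Let $\psi(n)$ be either $\ln2n$ or $n^\beta$ with $0<\beta<1$. Suppose that $\sum_nr^{-j(n)}\psi(r^{j(n)})<\infty$. For a constant $K$, let

$$G=\{x:\ p^\flat(x_1^n)\le e^{K\psi(n)}p(x_1^n)\text{ for all }n\}.$$

Then $p^*$ is almost surely true on the event $d_{G\cap B}>\frac34d_B$.

*Proof.* On $G$ we have $Z'_n\le2e^{K\psi(n)}$. Thus Lemma 4 applies, and

$$\ln P_n^k\le K\psi(n)+\ln\big(8|k|(|k|+1)\big).$$

Let $1\le k\le N$, and suppose that $x$ and $T^{-k}x$ lie in $G$. The capitals $P^k_N(x)$ and $P^{-k}_{N+k}(T^{-k}x)$ are the two sides of the same games between agents $0$ and $-k$. Lemma 2 gives

$$\sum_{\max(n_0,\,k/\delta)\le n\le N}\Delta_{n,n+k}(x_{<n})\le8\big[\ln P_N^k(x)+\ln P_{N+k}^{-k}(T^{-k}x)\big]=O(\psi(N)),$$

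uniformly in $x$ and $k$. Take $N=\lceil r^{j+1}\rceil$, sum over $k\le N$, and shift as in Lemma 3. With (2), this yields $E\,W_j=O(\psi(r^j))$. Since $\psi$ grows no faster than a power below one, Lemma 5 gives $E[V_j1_{R_j}]=O(\psi(r^j))$ for each $\gamma$. Hence, almost surely, for all rational $\gamma>0$,

$$\sum_nr^{-j(n)}\big(V_{j(n)}1_{R_{j(n)}}\big)(T^nx)<\infty.\tag{11}$$

Suppose that $d_{G\cap B}>\frac34d_B$, and choose a rational $\gamma$ with $0<\gamma<(r-1)d_{G\cap B}$. By (7), for large $n$ we have $T^nx\in R_{j(n)}$, List 10 has at least $\gamma r^{j(n)}$ entries, and three quarters of them come from agents born in $G$.

The distance from the true prediction is monotone on either side of it. At least half of the entries are therefore as far from it as the median is. So at least a quarter are that far and also come from agents born in $G$. It follows that

$$h^2\big(\text{median},\pi(\cdot\mid x_{<n})\big)\le4\gamma^{-1}r^{-j(n)}V_{j(n)}(T^nx).$$

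These bounds are summable by (11). The fair coin changes the prediction by at most $n^{-2}$ in $h^2$, and makes it positive. Lemma 1 completes the proof. ∎

**Theorem 4.** For every stationary ergodic source and closed class $\mathcal C$, exactly one of the following holds:

(1) Some member of $\mathcal C$ is almost surely true.

(2) Almost surely, for every $p\in\mathcal C$ and every $0<\beta<1$, the rival $p^\flat\in\mathcal C$ satisfies

$$\limsup_n\ n^{-\beta}\ln\frac{p^\flat(x_1^n)}{p(x_1^n)}=\infty .$$

*Proof.* The two statements are incompatible by Lemma 1. Suppose that the second fails. Then for some $p$, rational $\beta$ and integer $K$, the event $G$ of Lemma 6 with $\psi(n)=n^\beta$ has positive probability. Approximate it by an event $B$ depending on finitely many bits, so that $\mu(G\cap B)>\frac34\mu(B)$. By ergodicity, $d_{G\cap B}>\frac34d_B$ almost surely.

Choose an integer $c$ with $c(1-\beta)>1$, and let $j(n)$ be least with $r^{j(n)}\ge n^c$. Then $p^*$ is polynomial-time relative to $p$, and is almost surely true by Lemma 6. ∎

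Both alternatives occur for the class of computable theories. For a coin of any bias, Laplace's rule applied to the last $n^2$ bits is true.

For the second alternative, round the approximations of accuracy $1/8$ of each computable theory to guesses of the next bit. By compactness each guess uses finitely many bits, so one increasing function $w$ eventually bounds the memories of all these guessers. Take independent streams $y^j$, for $j\ge1$, where $y^j$ vanishes outside a uniformly random residue class modulo $4^j$. On that class let it repeat a string of fair bits, with period greater than $8^j+w(8^j)$. Let $x$ be the sum of the $y^j$ modulo 2.

This source is stationary. It has entropy zero, since its partial sums are periodic and the remainder has small density. A true theory would therefore guess wrongly only finitely often. But for large $j$, a given guesser is right at all $2^j-1$ places of the $j$th class in $(4^j,8^j]$ with probability only $2^{1-2^j}$. Hence almost every ergodic component has no true computable theory.

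The last result lies entirely within Pednault's original game, with no archive.

**Theorem 5.** Let the source be stationary. Let $p$ be a one-sided theory with memory at most $n/(\ln n)^3$ for large $n$. Suppose that $p$ is almost surely optimal among the one-sided theories that are polynomial-time relative to it. Then $p$ is almost surely true.

*Proof.* For large $n$, agents of age at most $2n$ use fewer than $n$ bits. So $p^\flat$ is one-sided when $n_0$ is large. Take $\psi(n)=\ln2n$, let $B$ be the whole space, and let $j(n)$ be least with $r^{j(n)}\ge n\lceil\log_22n\rceil^{5/2}$. The series in Lemma 6 converges. The agents in List 10 use $O(n/\sqrt{\ln n})$ bits, so $p^*$ can be made one-sided as well.

As $K\to\infty$, the events $G$ increase to an event of probability one, and so $d_G\to1$ almost surely. The theory $p^*$ does not depend on $K$. It is therefore almost surely true by Lemma 6. Since $p$ keeps pace with $p^*$, it is true too. ∎

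## 8. SUMMARY AND DISCUSSION

Pednault's criterion compares a theory only with other theories. For stationary sources and closed classes, it turns out to be equivalent to comparison with the truth, and a single polynomial-time challenger decides it. A polynomial-time theory that survives this challenger almost surely keeps pace with every computable theory, and with any fixed uncomputable one.

Pednault sorted streams into three cases: those that can be predicted exactly, those that have a best probabilistic theory, and those on which every theory can be improved. In the present setting the second case cannot arise from limited computing power. If the past determines the next bit, then by Corollary 1 and Lemma 1 an optimal theory guesses all but finitely many bits correctly. Whatever uncertainty it continues to report is present in the source. In the third case, for an ergodic source, every theory has a rival that leads it by a factor $\exp(n^{1-o(1)})$ infinitely often.

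The results have limits. Truth here means agreement with the probabilities given the observable past, so hidden variables that leave no trace in the record are not excluded. The conclusions hold almost surely and give no bound on the time needed for a refutation. In the game without an archive, an optimal theory with memory $n/(\ln n)^3$ must be true, while Theorem 2 shows that one with memory $n-1$ need not be. The exact threshold between these two remains open.

## REFERENCES

[Algoet, 1992] P. Algoet. Universal schemes for prediction, gambling and portfolio selection. *Annals of Probability*, Vol. 20, pp 901–941 (1992).

[Barron and Cover, 1991] A.R. Barron and T.M. Cover. Minimum complexity density estimation. *IEEE Transactions on Information Theory*, Vol. 37, pp 1034–1054 (1991).

[Benjamini *et al.*, 1999] I. Benjamini, R. Lyons, Y. Peres, and O. Schramm. Group-invariant percolation on graphs. *Geometric and Functional Analysis*, Vol. 9, pp 29–66 (1999).

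[Dawid, 1985] A.P. Dawid. Calibration-based empirical probability. *Annals of Statistics*, Vol. 13, pp 1251–1274 (1985).

[Dębowski, 2011] Ł. Dębowski. On the vocabulary of grammar-based codes and the logical consistency of texts. *IEEE Transactions on Information Theory*, Vol. 57, pp 4589–4599 (2011).

[Dębowski and Steifer, 2022] Ł. Dębowski and T. Steifer. Universal coding and prediction on ergodic random points. *Bulletin of Symbolic Logic*, Vol. 28, pp 387–412 (2022).

[Dekel and Feinberg, 2006] E. Dekel and Y. Feinberg. Non-Bayesian testing of a stochastic prediction. *Review of Economic Studies*, Vol. 73, pp 893–906 (2006).

[Dwork and Tankala, 2025] C. Dwork and P. Tankala. Supersimulators. arXiv:2509.17994 (2025).

[Grünwald and Langford, 2007] P. Grünwald and J. Langford. Suboptimal behavior of Bayes and MDL in classification under misspecification. *Machine Learning*, Vol. 66, pp 119–149 (2007).

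[Hutter, 2009] M. Hutter. Discrete MDL predicts in total variation. *Advances in Neural Information Processing Systems 22* (2009).

[Kabanov, Liptser and Shiryaev, 1977] Yu.M. Kabanov, R.Sh. Liptser, and A.N. Shiryaev. On the question of absolute continuity and singularity of probability measures. *Mathematics of the USSR-Sbornik*, Vol. 33, pp 203–221 (1977).

[Kosoy and Appel, 2016] V. Kosoy and A. Appel. Optimal polynomial-time estimators: a Bayesian notion of approximation algorithm. arXiv:1608.04112 (2016).

[Leshem, 2026] A. Leshem. Universal individual-sequence prediction with a primitive-recursive superpredictor. arXiv:2607.25712 (2026).

[Olszewski and Sandroni, 2008] W. Olszewski and A. Sandroni. Manipulability of future-independent tests. *Econometrica*, Vol. 76, pp 1437–1466 (2008).

[Pednault, 1988] E.P.D. Pednault. Inferring probabilistic theories from data. *Proc. AAAI-88* (1988).

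[Poland and Hutter, 2005] J. Poland and M. Hutter. Asymptotics of discrete MDL for online prediction. *IEEE Transactions on Information Theory*, Vol. 51, pp 3780–3795 (2005).

[Ryabko, 1988] B.Ya. Ryabko. Prediction of random sequences and universal coding. *Problems of Information Transmission*, Vol. 24, pp 87–96 (1988).

[Ryabko and Astola, 2006] B. Ryabko and J. Astola. Universal codes as a basis for time series testing. *Statistical Methodology*, Vol. 3, pp 375–397 (2006).

[Schnorr, 1971] C.P. Schnorr. *Zufälligkeit und Wahrscheinlichkeit*. Lecture Notes in Mathematics 218 (Springer, Berlin, 1971).

[Shields, 1993] P.C. Shields. Universal redundancy rates do not exist. *IEEE Transactions on Information Theory*, Vol. 39, pp 520–524 (1993).

[Ville, 1939] J. Ville. *Étude critique de la notion de collectif* (Gauthier-Villars, Paris, 1939).

[Vovk, 1987] V.G. Vovk. On a randomness criterion. *Soviet Mathematics Doklady*, Vol. 35, pp 656–660 (1987).
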